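# Three responses identify the spatial weights matrix in multivariate spatial autoregressive models with correlated effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the spatial weights matrix of a multivariate spatial autoregressive model can be learned without candidate matrices or instruments, when the errors are correlated across units in an unknown way. We assume only that the error cross-covariance matrix of any two units is symmetric, which leaves the error covariance of each single response unrestricted. We prove that three responses are generically sufficient and that two are not. For every row-normalized network with at least six units per response, generic peer effects and almost every error covariance, the covariance of the responses determines the network and the peer effects up to an explicit two-parameter family. A network with an intransitive triad is the unique sparsest member of its family. We give a root-$N$ consistent estimator of the whole network from $N$ replications. When the network is a mixture of candidates and the errors are generically heteroskedastic, we estimate the mixture weights at the root-$n$ rate from one cross-section.

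## 1. Introduction

The multivariate spatial autoregressive (MSAR) model lets each response of a unit depend on all responses of its neighbors (Yang and Lee, 2017; Zhu et al., 2020). Its conclusions rest on two things that an analyst rarely knows. One is the spatial weights matrix $W$, which says who influences whom. The other is whether neighbors resemble each other through influence or through shared unobserved shocks and traits, known as correlated effects. Manski (1993) raised both difficulties.

Miao, Fang, Zhu and Wang (2025) address the first when candidate matrices are available and the errors are independent and identically distributed across units. Extending Zhang and Yu (2018), they select or average the candidates by a Mallows criterion for the mean. Their application asks how influence is divided among the accounts that a user follows. The mean answers this only as far as the regressors are informative: with an intercept alone, it does not depend on $W$. Their theory also does not say that the averaging weights recover a true mixture of candidates, and they leave the estimation of $W$ itself open.

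The leading identification result for a completely unknown $W$ is due to de Paula, Rasul and Souza (2025). It allows any error covariance, but needs exogenous covariates or instruments that move each unit separately. Lewbel, Qu and Tang (2023) and Niu and Xu (2026) also obtain identification from exogenous variables.

Methods based on second moments avoid such variables, but restrict either the network or the dependence among errors. Graham (2008) and Rose (2017) take the groups or the network as known. Bhattacharjee and Jensen-Butler (2013) use a symmetric network and uncorrelated innovations. Rigobon (2003) and Rothenhäusler et al. (2015) use changes of variance across regimes. Heurtebise et al. (2025) use several paired views of an acyclic system with independent disturbances.

We show that several responses can resolve both difficulties at once. Correlated effects of the usual kinds make response $a$ of unit $i$ covary with response $b$ of unit $j$ exactly as response $b$ of $i$ covaries with response $a$ of $j$. Influence breaks this symmetry. Nolte et al. (2004) used a related idea, the imaginary part of coherency, to detect interactions between brain signals. Here the asymmetry determines the entire network. The contributions are as follows.

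1. With at least three responses, we find the identified set for every network and almost every error covariance (Theorem 3.1). The network may be directed, cyclic, sparse or dense. To our knowledge this is the first global identification of an unknown network that uses no exogenous variation and leaves the error covariance of each response unrestricted.
2. The number three cannot be lowered (Theorem 3.2). Under the stronger assumption of separable errors, two responses suffice, under explicit conditions (Theorem 3.3).
3. The unrestricted network can be estimated as fast as the covariance of the responses (Theorem 4.1).
4. In the cross-sectional setting of Miao et al., mixture weights can be estimated at the root-$n$ rate, with correlated effects and without informative regressors (Theorem 4.2).

Section 2 sets up the model, Section 3 treats identification, and Section 4 treats estimation. Section 5 concludes. All proofs are in the appendices.

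## 2. Multivariate Spatial Autoregressive Model with Correlated Effects

There are $n$ units and $q$ responses, and
$$Y=WYD+M+E. \tag{1}$$
Here $Y$ is $n\times q$, $M$ is an unknown nonrandom matrix, and $E$ has mean zero. The usual model has $M=XB$. The network $W$ belongs to the set $\mathcal W$ of nonnegative matrices with zero diagonal and unit row sums. The peer effects $D$ belong to the set $\mathcal D$ of real $q\times q$ matrices with spectral radius below one. Put
$$A=D^\top,\qquad S=I-A\otimes W,\qquad \Psi=\operatorname{cov}(\operatorname{vec}E),\qquad \Omega=\operatorname{cov}(\operatorname{vec}Y)=S^{-1}\Psi S^{-\top}.$$
Our assumption on the errors is the following.

**(C1)** $\Psi$ is positive definite, and $\operatorname{cov}(E_{ia},E_{jb})=\operatorname{cov}(E_{ib},E_{ja})$ for all units $i,j$ and responses $a,b$.

Thus each $n\times n$ block $\Psi_{ab}$ is symmetric. Let $\mathcal R$ be the linear space of symmetric $nq\times nq$ matrices with symmetric blocks. It is spanned by the products $\Sigma\otimes C$ of symmetric matrices.

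**Remark 1.** Condition (C1) places no restriction on the blocks $\Psi_{aa}$. It allows any sum of uncorrelated components of the following kinds:

- idiosyncratic errors with a different covariance matrix for each unit;
- group or period shocks with any covariance across responses;
- latent traits, each with its own effects on the responses and an arbitrary covariance across units, as under homophily;
- spatial error processes with a scalar coefficient on other unknown networks.

The same symmetry holds in the linear model of coregionalization (Genton and Kleiber, 2015). It generally fails when an omitted variable has directed spillovers that load on the responses differently from its direct effects.

**Remark 2.** Under linear recombination of units and of responses, symmetric matrices split into two inequivalent irreducible parts, $\mathrm{Sym}^2\otimes\mathrm{Sym}^2=\mathcal R$ and $\Lambda^2\otimes\Lambda^2$ (Fulton and Harris, 1991, Lecture 6). The second contains no positive definite matrix. Hence (C1) is the only nontrivial linear restriction on $\Psi$ that is invariant under such recombination.

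Write $[Z]=Z-Z^\top$, and let $\operatorname{Alt}(\Gamma)$ be the matrix with blocks $[\Gamma_{ab}]$. Primes denote a rival structure. A pair $(W',D')\in\mathcal W\times\mathcal D$ is *compatible* if
$$\operatorname{Alt}(S'\Omega S'^\top)=0. \tag{2}$$
This says that the residual $Y-W'YD'$ satisfies (C1). Since $M$ and the error law are otherwise free, the compatible pairs form the identified set.

One ambiguity is always present. Let $L=I-W$ and $F=D(I-D)^{-1}$. Define $\mathcal M(W,D)$ as the set of pairs in $\mathcal W\times\mathcal D$ with
$$L'=s(I+tL)^{-1}L,\qquad F'=(F-tI)/s \tag{3}$$
for some real $s\neq0$ and $t$. These pairs are compatible, because their residuals are linear recombinations of the rows and columns of the true residual (Lemma A.2).

## 3. Identification of Spatial Weights Matrix

A statement holds for *generic* $\Psi$ if it holds outside the zero set of a nonzero polynomial on $\mathcal R$, which may depend on $(W,D)$. Such a zero set is closed and has Lebesgue measure zero. An *intransitive triad* consists of distinct units $i,j,k$ with $W_{ij}W_{jk}>0$ and $W_{ik}=0$.

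**Theorem 3.1.** *Let $q\ge3$ and $n\ge6q$. Let $W\in\mathcal W$ be arbitrary. Let $D\in\mathcal D$ be diagonalizable over $\mathbb C$ and not a multiple of the identity. For generic $\Psi$ satisfying (C1), the identified set equals $\mathcal M(W,D)$. Moreover:*

*(a) If $W$ has an intransitive triad, no other member of $\mathcal M(W,D)$ has one. Every other member links each unit to all other units that it can reach in $W$.*

*(b) If some unit lies on no directed cycle of $W$, then $\mathcal M(W,D)=\{(W,D)\}$.*

Appendix B contains the proof. By (a), $W$ and $D$ are point identified among networks with an intransitive triad. This is the familiar condition of Bramoullé, Djebbari and Fortin (2009), but here the triad need not be located, the network is unknown, and there are no covariates. By (b), a single user without followers gives point identification in all of $\mathcal W\times\mathcal D$. Cross effects are not required: $D$ may be diagonal, provided that two of its diagonal entries differ.

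**Remark 3.** The mechanism is visible in eigenvector coordinates. Suppose $v_i^\top W=\omega_iv_i^\top$ and $Dx_a=d_ax_a$, and put $\tilde Y_{ia}=v_i^\top Yx_a$. Whenever the ratio is defined, (C1) gives
$$\frac{\operatorname{cov}(\tilde Y_{ia},\tilde Y_{jb})}{\operatorname{cov}(\tilde Y_{ib},\tilde Y_{ja})}=\frac{(1-\omega_id_b)(1-\omega_jd_a)}{(1-\omega_id_a)(1-\omega_jd_b)}.$$
The error covariance cancels and leaves a cross-ratio, which explains the linear fractional form of (3). The difficulty is that the eigenvectors are unknown, so every rival in a space of dimension $n(n-2)+q^2$ must be excluded.

**Remark 4.** Some exceptional set is unavoidable. If $W$ is symmetric and $\Psi=\Sigma\otimes I$, then $\Omega\in\mathcal R$, so $D'=0$ is compatible. On the other hand, suppose the errors include $q(q+1)/2$ latent traits with loading vectors $x_f$, where the $x_fx_f^\top$ are linearly independent. If the cross-sectional covariance matrices of these traits are drawn from a joint density, the exceptional set has probability zero.

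The next theorem shows that three responses and a non-scalar $D$ are both needed.

**Theorem 3.2.** *Assume (C1).*

*(a) If $D$ is a multiple of the identity, in particular if $q=1$, then $(W',D)$ is compatible for every $W'\in\mathcal W$.*

*(b) Let $q=2$, $n\ge4$ and $D\in\mathcal D$. For almost every $(W,\Psi)$, the networks $W'$ with $(W',D)$ compatible contain a manifold of dimension at least $n(n-3)/2$.*

With two responses, identification returns if the error covariance is assumed separable. This includes the independent errors of Miao et al., and no genericity is needed.

**Theorem 3.3.** *Let $q\ge2$ and $\Psi=\Sigma\otimes C$, with $\Sigma$ and $C$ unknown and positive definite. Suppose that $\Sigma^{1/2}D\Sigma^{-1/2}$ is not a normal matrix and that $W^\top C^{-1}\mathbf 1\ne C^{-1}\mathbf 1$. Then every pair that produces $\Omega$ with a separable error covariance belongs to $\mathcal M(W,D)$.*

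Both theorems are proved in Appendix C. For $C=I$, the last condition says that $W$ is not doubly stochastic. Parts (a) and (b) of Theorem 3.1 hold for every non-scalar $D$, so they apply here too.

## 4. Estimation of Spatial Weights Matrix

### 4.1 An unrestricted network

Given an estimator $\widehat\Omega$, let $(\widehat W,\widehat D)$ minimize $\|\operatorname{Alt}(S'\widehat\Omega S'^\top)\|_F$ over a compact set $\mathcal P\subset\mathcal W\times\mathcal D$.

**Theorem 4.1.** *In the setting of Theorem 3.1, suppose that $D$ has distinct eigenvalues, that the diagonal of $W^2$ is not constant, and that $\mathcal P\cap\mathcal M(W,D)=\{(W,D)\}$. For generic $\Psi$ there is a constant $c_0$ such that, for every symmetric $\widehat\Omega$,*
$$\|\widehat W-W\|_F+\|\widehat D-D\|_F\le c_0\|\widehat\Omega-\Omega\|_F .$$

See Appendix D for the proof. The condition on $W^2$ is Assumption A5 of de Paula et al. (2025). With $N$ independent replications and finite fourth moments, the sample covariance gives the rate $N^{-1/2}$. Thresholding $\widehat W$ at $N^{-1/4}$ then recovers every link with probability tending to one.

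### 4.2 A mixture of candidates in one cross-section

Now let $n\to\infty$ with a single observation of $Y$. Let $W=W(w)=\sum_{k=1}^Kw_kW_k$, where $w$ lies in the simplex $\mathcal H$ and the candidates $W_k\in\mathcal W$ are known. Let $M=XB$, where $X$ is a nonrandom $n\times p$ matrix and $\|XB\|_F^2=O(n)$. We allow $B=0$. The numbers $K$, $p$, $q\ge2$ and the parameter $\theta=(w,D)\in\mathcal H\times\mathcal D_0$ are fixed, where $\mathcal D_0\subset\mathcal D$ is compact. Below, $\|\cdot\|$ is the Euclidean or spectral norm and $\kappa>0$ is a constant.

**(C2)** The candidates are supported on a directed graph $\mathcal G$ with bounded in-degrees and out-degrees. For some $\bar\rho<1$ exceeding every spectral radius in $\mathcal D_0$, the norm $\|(I-sW(w'))^{-1}\|$ is bounded uniformly in $n$, $w'\in\mathcal H$ and complex $|s|\le\bar\rho$.

**(C3)** For all $w'\in\mathcal H$, $\|W(w')-W\|_F^2\ge\kappa n\|w'-w\|^2$. The off-diagonal entries of $W(w')W$ outside $\mathcal G$ have sum of squares at least $\kappa n$.

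**(C4)** The units carry independent observed labels $z_i\in\{1,\dots,m\}$, with $m>K+q^2$ and $\Pr(z_i=u)\ge\kappa$. Let $\Pi_u$ be the diagonal indicator matrix of label $u$. Then
$$\Psi=\Psi_0+\sum_{u=1}^m\Sigma_u\otimes\Pi_u .$$
Here $\Psi_0\in\mathcal R$ is a positive semidefinite function of the labels with bounded norm. The tuple $(\Sigma_1,\dots,\Sigma_m)$ is independent of the labels and has a fixed bounded density on a bounded set of positive definite matrices. Given both, $\operatorname{vec}E=\Psi^{1/2}\xi$, where $\xi$ has independent standardized entries with bounded fourth moments.

Condition (C2) is a sparsity and stability requirement. Condition (C3) asks for distinct candidates and many intransitive triads. In (C4), the correlated effects $\Psi_0$ are arbitrary and only the heteroskedasticity is generic. Label probabilities may vary with network position. Unlike in Lewbel (2012), the labels may affect the covariances between the errors of different equations.

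Let $P_X^\perp$ project off the columns of $X$, and let $\hat\varepsilon_a(\theta')$ be column $a$ of $P_X^\perp\{Y-W(w')YD'\}$. Let $g_n(\theta')$ collect the moments
$$n^{-1}\hat\varepsilon_a(\theta')^\top[V_1\Pi_uV_2^\top]\,\hat\varepsilon_b(\theta'),\qquad a<b,\quad u\le m,$$
where $V_1,V_2$ range over products of at most $\ell$ candidates, including $I$. Quadratic moments with zero-diagonal matrices are robust to heteroskedasticity (Lin and Lee, 2010). Ours use skew-symmetric matrices, and so have mean zero at $\theta$ for every $\Psi\in\mathcal R$. Let $\hat\theta=(\hat w,\widehat D)$ minimize $\|g_n\|$ over $\mathcal H\times\mathcal D_0$.

**Theorem 4.2.** *Assume (C2)–(C4), and let $D$ be diagonalizable and non-scalar. For every sufficiently large fixed $\ell$,*
$$\|\hat w-w\|+\|\widehat D-D\|_F=O_p(n^{-1/2}),$$
*where the probability includes the draw of the labels and the $\Sigma_u$.*

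Appendix E gives the proof. The fitted weights therefore estimate the share of each candidate in the true network, for convex combinations such as those of Debarsy and LeSage (2022). If one candidate is true, it receives the largest weight with probability tending to one.

## 5. Concluding Remarks

Under symmetric correlated effects, one response says nothing about the network, two leave a continuum of networks, and three generically determine it up to (3). Recording more responses can thus replace instruments and knowledge of the links.

The results have limits. Theorem 3.1 is generic within $\mathcal R$ and does not decide identification at each structured covariance matrix. It does not cover non-diagonalizable $D$, and the bound $n\ge6q$ has not been optimized. All responses must share one network. The constant in Theorem 4.1 can be large near the exceptional set. Both estimators minimize nonconvex criteria, and we have not studied their computation or finite-sample performance.

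## Appendix A. Two Lemmas

In Appendices A, B and D we work over $\mathbb C$, and $\top$ is the plain transpose. Dimensions are those of constructible sets, that is, finite unions of differences of algebraic sets. Write $v\wedge v'=vv'^\top-v'v^\top$. For $y=\sum_jx_j\otimes v_j$,
$$\operatorname{Alt}(yy^\top)=\sum_{j<k}(x_j\wedge x_k)\otimes(v_j\wedge v_k). \tag{4}$$
The map $\operatorname{Alt}$ commutes with $\Gamma\mapsto(P\otimes Q)\Gamma(P\otimes Q)^\top$. The space $\mathcal R$ is spanned by the matrices $(x\otimes v)(x\otimes v)^\top$.

For an $n\times n$ matrix $Z$, let $\gamma(Z)$ be the rank of $C\mapsto[ZC]$ on symmetric matrices. Equivalently, $\gamma(Z)=\dim\operatorname{span}\{Zv\wedge v:v\in\mathbb C^n\}$. Part (i) below is essentially classical (cf. Taussky and Zassenhaus, 1959).

**Lemma A.1.**

*(i) The similarity class of $Z$ has dimension $2\gamma(Z)$. If $Z$ is not scalar, then $\gamma(Z)\ge n-1$.*

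*(ii) For fixed $\lambda$ and $g$, the set $\{Z:\gamma(Z)=g,\ Z\mathbf 1=\lambda\mathbf 1\}$ has dimension at most $2g$.*

*(iii) The set $\{Z:\gamma(Z)=g,\ Z\mathbf 1=\mathbf 1,\ \operatorname{diag}Z=0\}$ is empty or has dimension at most $2g-n$.*

*Proof.* (i) Let $\partial_Z(C)=ZC-CZ^\top$ on all matrices $C$. Since $Z^\top$ is similar to $Z$, the rank of $\partial_Z$ equals that of $C\mapsto ZC-CZ$, which is the dimension of the class.

The map $\partial_Z$ sends symmetric matrices to skew ones, and skew matrices to symmetric ones. The ranks of both restrictions are similarity invariants of $Z$. Under the trace pairing, the adjoint of the first restriction is the second restriction of $\partial_{Z^\top}$. So both have rank $\gamma(Z)$. Finally, by the Jordan form, the centralizer of a non-scalar matrix has dimension at most $(n-1)^2+1$.

(ii) Fix one of the finitely many Jordan types with $\gamma=g$. Suppose it has $k$ distinct eigenvalues, one of which is $\lambda$, with geometric multiplicity $h$. Then $h+k-1\le n$. The matrices of this type form a set $\mathcal B$ of dimension $2g+k-1$.

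Consider the pairs $(Z,v)$ with $Z\in\mathcal B$, $Zv=\lambda v$ and no coordinate of $v$ equal to zero. They have dimension at most $\dim\mathcal B+h\le2g+n$. Conjugation by $\operatorname{diag}(v)$ identifies them with $\{Z\in\mathcal B:Z\mathbf 1=\lambda\mathbf 1\}\times(\mathbb C\setminus\{0\})^n$. This proves (ii).

(iii) Take $\lambda=1$. Diagonal conjugation preserves a zero diagonal. By the same argument, it therefore suffices to show that the zero-diagonal members of $\mathcal B$ have codimension at least $n$. Zero trace is impossible if $k=1$, and otherwise imposes one condition on the free eigenvalues. It remains to prove codimension at least $n-1$ within a single class $\mathcal O$.

Let $Z\in\mathcal O$ have zero diagonal, and join $i$ and $j$ if $Z_{ij}\ne0$ or $Z_{ji}\ne0$. Suppose this graph has $b$ components, so that $Z$ is block diagonal with blocks $Z_1,\dots,Z_b$. Let $\mathcal O'$ be the orbit of $Z$ under block-diagonal conjugation. Only finitely many partitions and orbits $\mathcal O'$ arise in $\mathcal O$.

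The derivative of $\operatorname{diag}:\mathcal O'\to\mathbb C^n$ at $Z$ is $H\mapsto\operatorname{diag}(HZ-ZH)$, with $H$ block diagonal. A diagonal matrix annihilates its image exactly when it commutes with $Z$, that is, when it is constant on components. So the derivative has rank $n-b$, and near $Z$ the zero-diagonal matrices have codimension at least $n-b$ in $\mathcal O'$.

Since $Z\ne0$ has zero diagonal, some block, say $Z_1$, is not scalar. For each $j\ne1$, the commutator map on the off-diagonal block $(1,j)$, namely $H\mapsto Z_1H-HZ_j$, is then nonzero. Hence $\dim\mathcal O-\dim\mathcal O'\ge b-1$. The two codimensions add up to at least $n-1$. ∎

**Lemma A.2.** *Let $D$ be non-scalar and $(W',D')\in\mathcal W\times\mathcal D$. Then $S'S^{-1}$ is a Kronecker product $P\otimes Q$ if and only if (3) holds.*

*Proof.* We have $S=\{(I-A)\otimes I\}(I+F^\top\otimes L)$. So $S'S^{-1}$ is a Kronecker product exactly when
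$$I+F'^\top\otimes L'=(P\otimes Q)(I+F^\top\otimes L)$$
for some invertible $P,Q$. Under (3), this holds with $P=I$ and $Q=(I+tL)^{-1}$.

Conversely, apply the identity to $x\otimes\mathbf 1$. It gives $x\otimes\mathbf 1=Px\otimes Q\mathbf 1$ for all $x$, so we may take $P=I$. Then
$$I\otimes(I-Q)+F'^\top\otimes L'=F^\top\otimes QL .$$
As $QL\ne0$, we get $F=tI+sF'$. Since $F$ is not scalar, $s\ne0$, the matrices $I,F'$ are linearly independent, and $s,t$ are real. Comparing coefficients gives $I-Q=tQL$ and $L'=sQL$, which is (3). ∎

## Appendix B. Proof of Theorem 3.1

We use a counting principle familiar from generic phase retrieval (Balan, Casazza and Edidin, 2006). Suppose each member of a constructible family $\mathcal F$ imposes on $\Psi$ a linear system, depending algebraically on the member, of rank at least $\dim\mathcal F+h$. Then the $\Psi$ that solve some member's system have codimension at least $h$. We say that $\mathcal F$ has *surplus* $h$.

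**Step 1: setup.** After a change of basis in $\mathbb C^q$, assume $A=\operatorname{diag}(d_1,\dots,d_q)$, with coordinate vectors $e_a$. Put $U_a=I-d_aW$ and $R_a=U_a^{-1}$. Allow as rivals all complex $(W',A')$ with $W'\mathbf 1=\mathbf 1$, zero diagonal in $W'$, and $S'$ invertible. Neither $W$ nor $W'$ is scalar. Set
$$T=S'S^{-1},\qquad \Phi(\Psi)=\operatorname{Alt}(T\Psi T^\top).$$
Equation (2) is the linear system $\Phi(\Psi)=0$. Call a rival *false* if $T$ is not a Kronecker product. By Lemma A.2, we must show that no false rival solves this system for generic $\Psi$.

Let $\mathcal R^\circ$ consist of those $\Psi$ such that, for all distinct $a,b,c$, the block $\Psi_{ac}$ is invertible and $\mathbf 1$ is a cyclic vector of $\Psi_{ab}\Psi_{ac}^{-1}$. For each triple, this holds when $\Psi_{ac}=I$ and $\Psi_{ab}$ is diagonal with distinct entries. So $\mathcal R^\circ$ is a nonempty Zariski open set.

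Fix $A'$, and put
$$f_a=A'e_a,\qquad \mathcal K=\operatorname{span}\{e_a\wedge f_a:a\le q\},\qquad r=\dim\mathcal K .$$
Let $\mathcal N(A')$ be the set of $\Psi\in\mathcal R^\circ$ that solve the system of some false rival with this $A'$. We bound its codimension in terms of $r$.

We have $T(e_a\otimes v)=e_a\otimes R_av-f_a\otimes W'R_av$. By (4),
$$\Phi(e_ae_a^\top\otimes vv^\top)=-(e_a\wedge f_a)\otimes(R_av\wedge W'R_av). \tag{5}$$
Hence the image of $\Phi$ contains $\mathcal K\otimes\operatorname{span}\{v\wedge W'v\}$, which has dimension $r\gamma(W')$.

**Step 2: $r\ge2$.** The networks with $\gamma(W')=g$ have dimension at most $2g-n$, by Lemma A.1(iii). Their systems have rank at least $rg$, and $g\ge n-1$. So
$$\operatorname{codim}\mathcal N(A')\ge n+(r-2)(n-1).$$

**Step 3: $r=1$.** Say $e_1\wedge f_1\ne0$. Since $q\ge3$, some $e_b$ lies outside the plane spanned by $e_1$ and $f_1$. The matrix $e_b\wedge f_b$ is a multiple of $e_1\wedge f_1$, so it must vanish. Thus $f_b=d'_be_b$. The matrix $U'_b=I-d'_bW'$ is invertible because $S'$ is. With $T_b=U'_bR_b$,
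$$T\{(e_1+e_b)\otimes v\}=e_1\otimes R_1v-f_1\otimes W'R_1v+e_b\otimes T_bv .$$
Extend $e_1,f_1,e_b$ to a basis, and consider the linear map that extracts the coefficient of $f_1\wedge e_b$. It annihilates the subspace found in Step 1. By (4), its values on the image of $\Phi$ include
$$W'R_1v\wedge T_bv=T_b(Zv\wedge v)T_b^\top,\qquad Z=U_b(U'_b)^{-1}W'R_1 .$$
Therefore $\operatorname{rank}\Phi\ge\gamma(W')+\gamma(Z)$.

The map $W'\mapsto G'=(U'_b)^{-1}W'$ is injective, since $W'=(I+d'_bG')^{-1}G'$. So $Z$ determines $W'$. Also $Z\mathbf 1=\lambda\mathbf 1$, with $\lambda$ not depending on $W'$. By Lemma A.1(ii) and (iii), the networks with $\gamma(W')=g_1$ and $\gamma(Z)=g_2$ have dimension at most
$$\min(2g_1-n,\,2g_2)\le g_1+g_2-n/2 .$$
Hence $\operatorname{codim}\mathcal N(A')\ge n/2$.

**Step 4: $r=0$.** Now $A'=\operatorname{diag}(d'_1,\dots,d'_q)$, and $T$ is block diagonal with invertible blocks $T_a=U'_aR_a$. Put $Z_{ab}=T_b^{-1}T_a$. The system says that $Z_{ab}\Psi_{ab}$ is symmetric for all $a\ne b$. Its rank is $\sum_{a<b}\gamma(Z_{ab})$. If all $Z_{ab}$ are scalar, $T$ is a Kronecker product. So every false rival has rank at least $n-1$.

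Suppose $A'$ is scalar. Choose $a,b$ with $d_a\ne d_b$. Then $Z_{ab}=U_bR_a$ is non-scalar and does not depend on $W'$. So $\mathcal N(A')$ lies in one subspace of codimension at least $n-1$.

Otherwise, relabel so that $d'_1\notin\{d'_2,d'_3\}$. For $b=2,3$,
$$Z_{1b}=U_b\{I+(d'_b-d'_1)(U'_b)^{-1}W'\}R_1 .$$
Each of these determines $W'$, and has eigenvector $\mathbf 1$ with an eigenvalue not depending on $W'$. There are two kinds of false rivals.

- *$Z_{23}$ is not scalar.* Fix $\gamma(Z_{12})=g_2$ and $\gamma(Z_{13})=g_3$. These rivals have dimension at most $2\min(g_2,g_3)$ and rank at least $g_2+g_3+n-1$. Their surplus is at least $n-1$.
- *$Z_{23}$ is scalar.* Then $Z_{13}$ is a nonzero multiple of $Z=Z_{12}$. If the system holds, both $Z\Psi_{12}$ and $Z\Psi_{13}$ are symmetric, so
$$Z\Psi_{12}\Psi_{13}^{-1}=\Psi_{12}Z^\top\Psi_{13}^{-1}=\Psi_{12}\Psi_{13}^{-1}Z .$$
Since $\mathbf 1$ is cyclic for $\Psi_{12}\Psi_{13}^{-1}$ and $Z\mathbf 1=\lambda\mathbf 1$, we get $Z=\lambda I$. This leaves at most one $W'$, whose system has rank at least $n-1$ if the rival is false.

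In all cases, $\operatorname{codim}\mathcal N(A')\ge n-1$.

**Step 5: varying $A'$.** If $e_a\wedge f_a\ne0$, then $e_a$ lies in its column space. The column spaces of all elements of $\mathcal K$ lie in a sum of $r$ planes. So at most $2r$ columns of $A'$ have a nonzero off-diagonal entry. The matrices $A'$ with a given $r$ thus have dimension at most $q+2r(q-1)$. For $n\ge6q$, the codimensions above exceed this:
$$n-1>q,\qquad n/2>3q-2,\qquad n+(r-2)(n-1)>5q-4+2(r-2)(q-1)\quad(r\ge2).$$
The set $\{(A',\Psi):\Psi\in\mathcal N(A')\}$ is constructible, by Chevalley's theorem, and has dimension less than $\dim\mathcal R$. Its projection, together with the complement of $\mathcal R^\circ$, lies in the zero set of a nonzero polynomial. That polynomial cannot vanish identically on the real space $\mathcal R$. This proves the main assertion.

**Step 6: parts (a) and (b).** We first show that $s>0$ in (3). Since $\operatorname{tr}L=n$, the matrix $L$ has a nonzero eigenvalue $\lambda$. As $|1-\lambda|\le1$, we have $\operatorname{Re}(1/\lambda)\ge1/2$. Every eigenvalue $f$ of $F$ has $\operatorname{Re}f>-1/2$. So $\operatorname{Re}(f+1/\lambda)>0$. The same holds for the corresponding eigenvalues of the rival, and (3) gives $f'+1/\lambda'=(f+1/\lambda)/s$. Hence $s>0$.

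If $t=0$, the unit diagonals of $L$ and $L'$ give $s=1$. If $t>0$, then
$$L'=\frac st(I-Q),\qquad Q=(I+tL)^{-1}=\frac1{1+t}\sum_{k\ge0}\Big(\frac t{1+t}\Big)^kW^k .$$
So for $i\ne j$, $W'_{ij}>0$ exactly when $j$ is reachable from $i$ in $W$. In particular $W'$ has no intransitive triad. If $t<0$, the inverse of (3) has parameters $1/s$ and $-t/s>0$, so the same holds with $W$ and $W'$ exchanged. This proves (a).

In either case with $t\ne0$, the same units lie on cycles of $W$ and of $W'$. By symmetry take $t>0$. Then $Q_{ii}>1/(1+t)$ exactly when $i$ lies on a cycle. A stochastic matrix always has a cycle, and $Q$ has constant diagonal because $L'$ does. So every unit lies on a cycle, which proves (b). ∎

## Appendix C. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* In (a), $S'S^{-1}$ has the form $I\otimes Q$, so (2) holds.

For (b), fix $D$ and consider $(W,\Psi)\mapsto\Omega$, where $W$ has positive off-diagonal entries and $\Psi\in\mathcal R$ is positive definite. This map is real analytic on a connected open set of dimension $n(n-2)+3n(n+1)/2$. Its target has dimension $n(2n+1)$, which is smaller by $n(n-3)/2$. Off a closed null set the derivative has locally constant rank, so the fibers are locally manifolds of at least that dimension. On a fiber, $\Psi=S\Omega S^\top$ is a smooth function of $W$. The fiber therefore embeds in $\mathcal W$. ∎

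*Proof of Theorem 3.3.* Put $H=C^{-1}$ and $\Lambda=(I-D)\Sigma^{-1}(I-D)^\top$. Then
$$\Omega^{-1}=\Lambda\otimes H+\Lambda F^\top\otimes HL+F\Lambda\otimes L^\top H+F\Lambda F^\top\otimes L^\top HL . \tag{6}$$
The four $q\times q$ factors are linearly independent. Indeed, their span is congruent to that of $I,G,G^\top,G^\top G$, where $G=\Sigma^{-1/2}D^\top\Sigma^{1/2}$. A linear relation among these would make $G$ symmetric, or $G+G^\top$ scalar, or some $G-\beta I$ a multiple of an orthogonal matrix. Each of these makes $G$ normal.

A separable rival satisfies (6) with primes. Scale so that $\mathbf 1^\top H\mathbf 1=\mathbf 1^\top H'\mathbf 1=1$. Multiply (6) by $I\otimes v^\top$ on the left and $I\otimes\mathbf 1$ on the right to get
$$(v^\top H\mathbf 1)\Lambda+(v^\top L^\top H\mathbf 1)F\Lambda=(v^\top H'\mathbf 1)\Lambda'+(v^\top L'^\top H'\mathbf 1)F'\Lambda' .$$
Taking $v=\mathbf 1$ gives $\Lambda=\Lambda'$. By assumption $L^\top H\mathbf 1\ne0$, so another choice of $v$ gives $F=tI+sF'$. Here $s\ne0$, since $F$ is not scalar.

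With $Q=I-(t/s)L'$, we have $I+F'^\top\otimes L'=I\otimes Q+F^\top\otimes L'/s$. Comparing the coefficients of $\Lambda$ and $\Lambda F^\top$ in (6) gives $H=Q^\top H'Q$ and $HL=Q^\top H'L'/s$. Hence $Q$ is invertible, $L'=sQL$ and $Q=I-tQL$. This is (3). ∎

## Appendix D. Proof of Theorem 4.1

We first show that, for generic $\Psi$, the derivative of the left side of (2) at $(W,D)$ is injective. The directions are $(\dot W,\dot A)$ with $\dot W\mathbf 1=0$ and $\operatorname{diag}\dot W=0$. Injectivity is a Zariski open condition, so one complex $\Psi$ suffices.

Diagonalize $A$ and put $G_a=WR_a$, which is not scalar. The derivative vanishes exactly when, for all $a<b$,
$$[Z_{ab}\Psi_{ab}]+\dot A_{ab}[G_b\Psi_{bb}]-\dot A_{ba}[G_a\Psi_{aa}]+\sum_{c\ne a,b}\big(\dot A_{ac}[G_c\Psi_{cb}]-\dot A_{bc}[G_c\Psi_{ca}]\big)=0,$$
where now
$$Z_{ab}=(d_a-d_b)\dot WR_aR_b+\dot A_{aa}G_a-\dot A_{bb}G_b .$$
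Divide the diagonal blocks of $\Psi$ by $\eta$, and multiply the off-diagonal entries of $\dot A$ by $\eta$. This multiplies the sum over $c$ by $\eta$ and leaves the other terms unchanged. Letting $\eta\to0$, we see that it suffices to prove injectivity with the sum deleted.

Consider the three resulting equations for a triple of indices, and fix the nine entries of $\dot A$ that occur. Each $Z_{ab}$ determines $\dot W$, and has eigenvector $\mathbf 1$ with a fixed eigenvalue.

- If all three $Z_{ab}$ are non-scalar, stratify by their values of $\gamma$ and let $g$ be the least. The $\dot W$ in a stratum have dimension at most $2g$, and the rank in $\Psi$ is at least $2g+n-1$.
- If one is scalar, there are at most three possible $\dot W$. The rank is then at least $n-1$, unless all three $Z_{ab}$ are scalar and the six off-diagonal entries of $\dot A$ vanish.

Apart from this last exception, the surplus is at least $n-1>9$. So for generic $\Psi$, every solution has $\dot A$ diagonal and each $Z_{ab}$ scalar. If $Z_{ab}=\lambda I$, then
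$$(d_a-d_b)\dot W=\lambda U_aU_b-\dot A_{aa}WU_b+\dot A_{bb}WU_a=\lambda I+\beta_1W+\beta_2W^2$$
for some scalars $\beta_1,\beta_2$. The diagonal gives $\lambda=\beta_2=0$, because that of $W^2$ is not constant. The row sums give $\beta_1=0$. So $\dot W=0$, $\dot A_{aa}=\dot A_{bb}$ and $\dot A_{aa}d_b=\dot A_{bb}d_a$. Hence $\dot A=0$.

Injectivity, Theorem 3.1 and compactness give a constant $\kappa>0$ such that, on $\mathcal P$,
$$\|\operatorname{Alt}(S'\Omega S'^\top)\|_F\ge\kappa(\|W'-W\|_F+\|D'-D\|_F).$$
Replacing $\Omega$ by $\widehat\Omega$ changes the left side by at most $c_1\|\widehat\Omega-\Omega\|_F$, uniformly on $\mathcal P$. Comparing the minimizer with the truth gives the theorem with $c_0=2c_1/\kappa$. ∎

## Appendix E. Proof of Theorem 4.2

Write $\|Z\|_n=\|Z\|_F/\sqrt n$, and let $\operatorname{off}Z$ be $Z$ with its diagonal set to zero. Let $\iota_i$ be the coordinate vectors of $\mathbb R^n$. For $\theta'\ne\theta$, put $\delta=\|\theta'-\theta\|$ and $W'=W(w')$, and define $T$ and $\Phi$ as in Appendix B. Constants $\kappa_j>0$ do not depend on $n$ or $\theta'$.

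By (C2), the candidates have bounded norms, and Cauchy's estimate gives $\|W^k\|=O(\bar\rho^{-k})$. So $S^{-1}=\sum_kA^k\otimes W^k$ converges geometrically, uniformly in $n$, and $\|T-I\|=O(\delta)$.

We use the following fact. Let $Z$ be a sum of a fixed number of products of a fixed number of factors. Suppose each factor is a resolvent as in (C2), or has bounded entries with boundedly many nonzero in each row. Then
$$Z\mathbf 1=0\ \text{ and }\ \|\operatorname{off}Z\|_n\to0\quad\Longrightarrow\quad\|Z\|_n\to0 . \tag{7}$$
To see this, expand the resolvents in the maximum row sum norm. For every $\eta>0$ there is an $h$ such that each row of $Z$ has absolute sum at most $\eta$ outside some $h$ entries. Then $|Z_{ii}|\le\eta+(h\sum_{j\ne i}|Z_{ij}|^2)^{1/2}$, which proves (7).

**Step 1: separation.** Let $\Sigma$ range over a fixed basis of the real symmetric $q\times q$ matrices. We claim that, for large $n$ and all $\theta'$,
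$$\nu^2:=\max_\Sigma\sum_i\|\Phi(\Sigma\otimes\iota_i\iota_i^\top)\|_n^2\ge\kappa_1\delta^2 . \tag{8}$$
Suppose instead that $\nu=o(\delta)$ along a sequence. Diagonalize $A$, which changes norms by constant factors. Note that $\sum_i\|Z\iota_i\wedge\iota_i\|_n^2=2\|\operatorname{off}Z\|_n^2$. By (5),
$$\|e_a\wedge f_a\|\cdot\|\operatorname{off}(U_aW'R_a)\|_n=O(\nu).$$
The matrix $U_aW'R_a-I$ has zero row sums and trace $-n$. By (7), the second factor is bounded away from zero. So the off-diagonal entries of $A'$ are $O(\nu)$.

Deleting these entries changes $T$, and the quantity $\nu$, by $O(\nu)$. The remaining diagonal entries satisfy $|d'_a|\le\bar\rho$ eventually, by continuity of the spectral radius. Take $a,b$ with $d_a\ne d_b$. The choice $\Sigma=e_ae_b^\top+e_be_a^\top$ gives $\|\operatorname{off}Z_{ab}\|_n=O(\nu)$, where $Z_{ab}=T_b^{-1}T_a$.

We have $Z_{ab}\mathbf 1=\lambda\mathbf 1$ with $\lambda=1+O(\delta)$. Also $Z_{ab}-\lambda I=U_b(U'_b)^{-1}\Delta R_aR_b$, where
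$$\Delta=U'_aU_b-\lambda U'_bU_a=(1-\lambda)I+(\lambda d'_b-d'_a)W'+(\lambda d_a-d_b)W+(d'_ad_b-\lambda d'_bd_a)W'W .$$
The matrix $\Delta/\delta$ has bounded entries, with boundedly many nonzero in each row. So (7) gives $\|\Delta\|_n=o(\delta)$. We read off, in order:

- from the entries outside $\mathcal G$ and (C3), $d'_ad_b-\lambda d'_bd_a=o(\delta)$;
- from the diagonal, $\lambda=1+o(\delta)$;
- from $\Delta\mathbf 1=0$, $d'_b-d'_a=d_b-d_a+o(\delta)$.

Thus $(d_b-d_a)\|W'-W\|_n=o(\delta)$, and (C3) gives $w'-w=o(\delta)$. The three relations also give $(d'_a-d_a)(d_b-d_a)=o(\delta)$. Every $a$ has a partner $b$ with $d_b\ne d_a$. Hence $\|\theta'-\theta\|=o(\delta)$, a contradiction. This proves (8).

**Step 2: a single rival.** Fix $\theta'$, and let $\Sigma$ attain the maximum in (8). For a unit vector $h\in\mathbb R^m$ with $\sum_uh_u=0$, put
$$P=\delta^{-1}\Phi\Big(\Sigma\otimes\sum_uh_u\Pi_u\Big)=\sum_ih_{z_i}\Gamma_i,\qquad \Gamma_i=\delta^{-1}\Phi(\Sigma\otimes\iota_i\iota_i^\top).$$
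The $h_{z_i}$ are independent, with variance at least $\kappa$. So (8) gives $\mathbb E\|P\|_n^2\ge\kappa\kappa_1$.

Since $\Phi(H)=\operatorname{Alt}(THT^\top-H)$ for $H\in\mathcal R$, both $P$ and the Gram matrix of the $\Gamma_i$ have bounded spectral norm. The quadratic form $\|P\|_n^2$ in the $h_{z_i}$ therefore has variance $O(1/n)$. By polarization, with probability tending to one, $\|P\|_n^2\ge\kappa_2$ for all such $h$ simultaneously.

Truncate the series for $S^{-1}$ in $(T-I)/\delta=\delta^{-1}(S'-S)S^{-1}$. This yields a matrix $P_\ell$ with $\|P-P_\ell\|_n\to0$ as $\ell\to\infty$, uniformly in $n,\theta',h$ and the labels. It is a linear combination of the matrices $(e_a\wedge e_b)\otimes[V_1\Pi_uV_2^\top]$ that define $g_n$, with coefficients bounded in terms of $\ell$. Fix $\ell$ so large that $n^{-1}\langle P_\ell,P\rangle\ge\kappa_2/2$ on the event above.

Let $\bar g(\theta')$ be the mean of $g_n(\theta')$ given the labels and the $\Sigma_u$. It is affine in the $\Sigma_u$. Adding $h_u\Sigma$ to each $\Sigma_u$ changes $\bar g/\delta$ by a vector $Jh$ that is linear in $h$. With $\Pi=I\otimes P_X^\perp$, the combination of the coordinates of $Jh$ given by the coefficients of $P_\ell$ is a fixed multiple of
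$$n^{-1}\langle P_\ell,\Pi P\Pi\rangle=n^{-1}\langle P_\ell,P\rangle+O(1/n),$$
because $I-\Pi$ has bounded rank. Hence $\|Jh\|\ge\kappa_3$ for all such $h$, which fill the unit sphere of a space of dimension $m-1$.

The $\Sigma_u$ have a bounded density with bounded support and are independent of the labels. Integrating first along these $m-1$ directions gives
$$\limsup_n\Pr\{\|\bar g(\theta')\|\le\eta\delta\}\le c_2\eta^{m-1}, \tag{9}$$
with $c_2$ not depending on $\theta'$ or $\eta$.

**Step 3: all rivals.** The function $\bar g$ is a polynomial in $\theta'$ with bounded degree and bounded coefficients, and $\bar g(\theta)=0$ by (C1). So $\bar g(\theta+\delta\omega)/\delta$ is uniformly Lipschitz in $(\delta,\omega)$, where $\omega$ is a unit direction. The admissible pairs have an $\eta$-net with $O(\eta^{-(K-1+q^2)})$ points. A union bound with (9) gives
$$\limsup_n\Pr\Big\{\inf_{\theta'\ne\theta}\frac{\|\bar g(\theta')\|}{\|\theta'-\theta\|}<\eta\Big\}=O(\eta^{m-K-q^2}).$$
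This tends to zero with $\eta$, since $m>K+q^2$.

Each coefficient of the polynomial $g_n-\bar g$ is a centered linear-quadratic form in $\xi$, with conditional variance $O(1/n)$. So $\sup\|g_n-\bar g\|=O_p(n^{-1/2})$. Since $\hat\theta$ minimizes $\|g_n\|$, we have $\|\bar g(\hat\theta)\|\le2\sup\|g_n-\bar g\|$. Together with the last display, this gives $\|\hat\theta-\theta\|=O_p(n^{-1/2})$. ∎
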